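# On the I/O Complexity of Sparse Attention When the Weights Do Not Fit in Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention over long contexts is limited by data movement between slow memory and a small cache, and sparsity is a natural way to reduce the data. For dense attention, the optimal I/O cost falls steadily as the cache grows. We show that for sparse attention it falls in jumps. Let the token matrices have $Z_A$ nonzeros, let the weight matrices have $Z_X\le Z_A$, and let the cache hold $M\le Z_A$ words. The best previous lower bound was $\Omega(Z_A^2/M)$. We prove that the worst-case I/O complexity of both the forward and the backward pass is
$$\widetilde\Theta\big(Z_A^2/M^{1/\lceil Z_X/M\rceil}\big)$$
whenever $Z_X/M$ is not very close to a positive integer. A cache polynomially smaller than the weights saves only a constant factor over a cache of constant size. For dense $d\times d$ weights and $k$-sparse tokens, we give bounds tight up to constants, which drop by a factor $d/k$ at $M=d^2$. Our algorithms use standard arithmetic. Our lower bounds cover all programs that form the attention scores or probabilities, even with fast matrix multiplication and arbitrary precomputed data.

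## 1 Introduction

Large Language Models (LLMs) rely on attention, which compares every pair among $n$ tokens. On long contexts, its running time depends heavily on the traffic between a small fast *cache* and a large slow *memory*. FlashAttention [DFE+22] reduces this traffic to $O(n^2d^2/M)$ words, where $d$ is the head dimension and $M$ is the cache size.

Saha and Ye [SY24] determined the I/O complexity of the dense forward pass under standard matrix multiplication. Li, Liang, Shi, Song, Yue and Zhang [LLS+24] treated the backward pass. For $n\ge d$ and $M\le nd$, both passes cost $\Theta(\min\{n^2d^2/M,\ n^2d/\sqrt M\})$. In particular, halving the cache changes the cost by only a constant factor.

Li et al. write the scores as $A_1XA_2^\top$, with token matrices $A_1,A_2$ and a weight matrix $X$, and they allow all three to be sparse. Suppose the token matrices have $Z_A$ nonzeros and $X$ has $Z_X\le Z_A$. Their sparse lower bound is then of order $Z_A^2/M$ at its strongest, and they give no sparse algorithm.

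For dense inputs, $X$ is harmless, because one can first compute $A_1X$ and then forget $X$. For sparse inputs, $A_1X$ may be far larger than either factor. One can avoid forming it by keeping $X$ in the cache, but only if $X$ fits. We therefore ask:

> *How much does a cache help sparse attention when it holds only a fraction of the weights?*

We answer this question with matching upper and lower bounds.

### 1.1 Our Contributions

As in [SY24, LLS+24], we consider algorithms that form the entries of the score matrix. We also accept the softmax probabilities in their place. Neither has to be written to memory. Section 3 gives the model.

**Theorem 1.1 (Main result).** *Let $Z_X,M\le Z_A$. Suppose $Z_X/M$ is at distance at least $\epsilon\in(0,1/2]$ from every positive integer. Then the worst-case I/O complexity of the sparse attention forward pass, and of the backward pass, is*
$$\widetilde\Theta\left(\frac{Z_A^2}{M^{1/r}}\right),\qquad r=\left\lceil\frac{Z_X}{M}\right\rceil .$$
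*The notation $\widetilde\Theta$ hides factors polynomial in $\log Z_A$ and $1/\epsilon$.*

Thus, if it takes $r$ caches to hold $X$, one cache gives a speedup of about $M^{1/r}$. For example, let $Z_A=Z_X=N$ and ignore logarithms. A cache holding 99% of $X$ needs $N^{3/2}$ transfers, the same as one holding 51%. A cache holding 49% needs $N^{5/3}$. The previous lower bound is linear in all three cases.

| Cache size | Lower bound of [LLS+24] | This work | Reference |
|---|---|---|---|
| $M>Z_X$ | $\Omega(Z_A^2/M)$ | $\Theta(Z_A^2/M)$ | Theorems 4.1, 4.2 |
| $Z_X/2<M<Z_X$ | $\Omega(Z_A^2/M)$ | $\widetilde\Theta(Z_A^2/M^{1/2})$ | Theorems 4.1, 4.2 |
| $Z_X/r<M<Z_X/(r-1)$ | $\Omega(Z_A^2/M)$ | $\widetilde\Theta(Z_A^2/M^{1/r})$ | Theorem 1.1 |
| $M\le Z_X/Z_A^{\gamma}$, fixed $\gamma>0$ | $\Omega(Z_A^2/M)$ | $\Theta(Z_A^2)$ | Theorem 4.3 |

*Table 1: Worst-case I/O complexity of either pass. In the first three rows, $Z_X/M$ stays a constant distance from the positive integers.*

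The first jump already occurs with ordinary dense weights.

**Theorem 1.2 (Dense weights, informal version of Theorem 4.4).** *Let the weights be dense and let each token have $k\gg\log n$ nonzeros. Both passes cost $\Theta(n^2kd/M)$ for $kd\le M\le0.99d^2$, and $\Theta(n^2k^2/M)$ for $1.01d^2\le M\le nk$.*

In summary:

- We give an algorithm for every sparsity pattern. It moves part of $X$ into the queries, moves part into the keys, and keeps the rest in cache (Theorem 4.1).
- We prove lower bounds that exceed the previous one by a factor of up to $M$. They need no semiring assumption and allow the forward pass to save arbitrary data (Theorems 4.2 and 4.3).
- We show that the dividing point $M=d^2$ of the dense theory becomes a jump when the tokens are sparse (Theorem 4.4).

## 2 Related Work

**I/O Complexity of Attention.** The closest work is [LLS+24], whose formulation we use. Saha and Ye [SY24] handle fast matrix multiplication by bounding how many scores the contents of a cache can determine. Our lower bounds follow that plan. Later work treats approximate attention [PSZ26] and second derivatives [GCL26]. Bentley et al. [BCCG26] give cache-oblivious algorithms and exploit masks and zero entries. They start from queries, keys and values, so no weight matrix occurs. To our knowledge, the sparse bound of [LLS+24] has been neither improved nor matched.

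**Sparse Matrix Products.** For two factors with $N$ nonzeros, Pagh and Stöckel [PS14] prove that emitting the product costs $\widetilde\Theta(N^2/M)$ in the worst case over semirings. The sparse bound of [LLS+24] rests on their theorem, and we read it in the same worst-case sense. Other lower bounds for two factors appear in [BBF+10, GJ10, DGK+26].

For three factors, the unsummed elementary products form a line join, which can be enumerated in $\widetilde O(N^2/M)$ I/Os [HY16]. Our results show that forming their sums can be much harder. Parallel algorithms for chains of sparse products appear in [HY20].

**Techniques.** We use several existing ideas.

- Dividing a computation into phases is due to Hong and Kung [HK81].
- Measuring real-valued information by the rank of derivatives goes back to Abelson [Abe80].
- Separating frequent from rare indices is standard in sparse multiplication [YZ05]. Our handling of long rows follows [PS14].
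- Sparse independent vectors come from expanding graphs, as in Siegel's hash functions [Sie04].
- Our blocks of equal area and different shapes resemble hyperbolic codes [SH93].

## 3 Preliminary

We write $A[i]$ for row $i$ of a matrix and $A[*,j]$ for column $j$. Throughout, $1\le Z_X\le Z_A$ and $M_0\le M\le Z_A$, where $M_0\ge4$ is a sufficiently large absolute integer. For dense matrices, the two upper limits read $d\le n$ and $M\le nd$.

### 3.1 Key Concept of Sparse Attention

**Definition 3.1 (Attention and its gradient [LLS+24]).** Let $A_1,A_2,A_3,\mathrm dO\in\mathbb R^{n\times d}$ and $X,Y\in\mathbb R^{d\times d}$. The scores, normalizers, probabilities and output are
$$s=A_1XA_2^\top,\qquad l_i=\sum_je^{s_{ij}},\qquad f_{ij}=e^{s_{ij}}/l_i,\qquad O=fA_3Y.$$
For the upstream gradient $\mathrm dO$, the gradient with respect to $X$ is $g=A_1^\top pA_2$, where
$$q=\mathrm dO\,(A_3Y)^\top,\qquad v_i=\langle O[i],\mathrm dO[i]\rangle,\qquad p_{ij}=f_{ij}(q_{ij}-v_i).$$

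**Definition 3.2 (Sparse passes).** A *pattern* specifies $n$, $d$, and a set of *positions* in each of the six input matrices. Entries at these positions are independent real variables, and all other entries are zero. In a $(Z_A,Z_X)$-pattern:

- $n\le Z_A$;
- each of $A_1,A_2,A_3,\mathrm dO$ has at most $Z_A$ positions;
- each of $X,Y$ has at most $Z_X$ positions.

The *forward pass* outputs $l$ and the entries of $O$ at the positions of $\mathrm dO$. The *backward pass* outputs the entries of $g$ at the positions of $X$.

So the forward pass may be asked for any $Z_A$ entries of $O$, and the backward pass differentiates with respect to the stored weights. Inputs and outputs have size $O(Z_A)$. Our lower bounds remain valid if more outputs are requested.

### 3.2 I/O Complexity

**Definition 3.3 (Program).** A program has a cache of $M$ real words, initially zero, and unlimited memory. It is a finite sequence of reads, writes and compute steps, and its cost is the number of reads and writes. As in the red-blue pebble game [HK81], the sequence may depend on the pattern.

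- A *standard* program starts with only the inputs in memory. It computes with constants, $+,-,\times,/$ and $\exp$.
- A *general* program need only be correct on some nonempty open set $U$ of inputs. Its memory may initially hold any $C^1$ functions of the inputs. A compute step may replace a cache word by any $C^1$ function of the cache.

**Definition 3.4 (I/O complexity).** A program is *explicit* if, for every pair $(i,j)$, there is a time at which $s_{ij}$ or $f_{ij}$ is a $C^1$ function of the cache contents. Fix either pass. The I/O complexity of a pattern is the least cost of an explicit general program for it. We write $Q(Z_A,Z_X,M)$ for the maximum over all $(Z_A,Z_X)$-patterns.

**Remark 3.5.** All our upper bounds are attained by explicit standard programs. The lower bounds also cover finite programs that branch on comparisons. At each comparison, shrink $U$ to an open set on which the outcome is constant.

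## 4 Main Results

Every statement below holds for both passes.

### 4.1 Large and Intermediate Cache

**Theorem 4.1 (Upper bound).** *Let $r\ge1$ be an integer and $\epsilon\in(0,1/2]$. If $Z_X\le(r-\epsilon)M$, then*
$$Q(Z_A,Z_X,M)=O\left(\frac{r^6}{\epsilon^3}\cdot\frac{Z_A^2}{M^{1/r}}\right).$$

**Theorem 4.2 (Lower bound).** *We always have $Q(Z_A,Z_X,M)\ge Z_A^2/(81M)$. Let $r\ge2$ be an integer and $\epsilon\in(0,1/2]$. If $Z_X\ge(r-1+\epsilon)M$, then*
$$Q(Z_A,Z_X,M)=\Omega\left(\frac{\epsilon^4}{r^9\log^4Z_A}\cdot\frac{Z_A^2}{M^{1/r}}\right).$$

### 4.2 Small Cache

When the cache is polynomially smaller than the weights, the logarithmic gap disappears.

**Theorem 4.3 (Small cache).** *A cache of $M_0$ words always suffices for cost $O(Z_A^2)$. For every fixed $\gamma\in(0,1)$, if $M\le Z_X/Z_A^\gamma$, then $Q(Z_A,Z_X,M)=\Theta(Z_A^2)$.*

*Proof of Theorem 1.1.* If $r\le\log_2M$, apply Theorems 4.1 and 4.2. Otherwise $M^{1/r}<2$, and Theorem 4.3 gives the upper bound. For the lower bound, apply Theorem 4.2 with $r'=\lfloor\log_2M\rfloor$ in place of $r$. Here $2\le r'\le r$ and $M^{1/r'}\le4$. ∎

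### 4.3 Sparse Tokens with Dense Weights

**Theorem 4.4 (Dense weights, formal version of Theorem 1.2).** *Fix $\epsilon\in(0,1/2]$ and a sufficiently large constant $C_\epsilon$. Suppose $n\ge2$ and*
$$C_\epsilon\log n\le k\le d,\qquad d^2\le nk,\qquad kd\le M\le nk.$$
*Consider patterns in which $X,Y$ are dense and every row of $A_1,A_2,A_3,\mathrm dO$ has at most $k$ positions. Their worst-case I/O complexity is*
$$\Theta(n^2kd/M)\ \text{ if }M\le(1-\epsilon)d^2,\qquad\quad\Theta(n^2k^2/M)\ \text{ if }M\ge(1+\epsilon)d^2.$$

In this theorem the backward pass outputs the entire $d\times d$ gradient.

## 5 Technical Overview

**Upper Bound.** Sort the rows of $X$ by how many queries use them. There are few frequently used rows, so multiplying them into the keys creates few entries. Multiplying the rarely used rows into the queries also creates few entries. The band between these two classes stays in cache.

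We consider $r$ disjoint candidate bands. One has at most $Z_X/r$ entries and therefore fits. For this band, the sizes of the enlarged queries and keys have product $O(Z_A^2Z_X^{1-1/r})$. Tiling divides this product by about $M$.

The matrices $Y$ and $g$ enter linearly, so we process them in small pieces. This is why the two passes have the same thresholds.

**Lower Bound.** If $t$ words determine a set of scores, the gradients of those scores span at most $t$ dimensions. For suitable sparse tokens, a dense block of $X$ of size about $u\times w$ has the following effect: any $w$ scores from each of any $u$ rows have independent gradients.

We give $X$ exactly $r-1$ blocks, of shapes about $t^{\ell/r}\times t^{1-\ell/r}$, where $t$ is slightly larger than $M$. Any set with many more than $rt^{1+1/r}$ scores either meets more than $t$ rows or columns, or contains one of these independent configurations. So a short phase forms only about $M^{1+1/r}$ scores.

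The two arguments meet because $r-1$ blocks of about $M$ entries each become available exactly when $Z_X$ passes $(r-1)M$.

## 6 Conclusion

The worst-case I/O complexity of sparse attention is governed by the integer $\lceil Z_X/M\rceil$, for both passes. Three questions remain open. We have not closed the logarithmic gap or described the transitions at integer values of $Z_X/M$. Our hard patterns have no identically zero scores, so the dependence on the number of nonzero scores is undetermined. Finally, like those of [SY24, LLS+24], our lower bounds do not cover programs that avoid forming the attention entries altogether.

# Appendix

**Roadmap.** Section A proves the upper bounds of Theorems 4.1 and 4.3. Section B proves the lower bounds of Theorems 4.2 and 4.3. Section C proves Theorem 4.4.

## A I/O Complexity Upper Bound

### A.1 Algorithm with a Constant Cache

Initialize $l$ and the required entries of $O$ and $g$ to zero. Then run three stages, each performing its update once for every pair $(i,j)$:

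1. Add $e^{s_{ij}}$ to $l_i$.
2. Add $f_{ij}(A_3Y)_{jb}$ to $O_{ib}$, for each position $(i,b)$ of $\mathrm dO$.
3. Add $(A_1)_{ia}\,f_{ij}(q_{ij}-v_i)\,(A_2)_{jb}$ to $g_{ab}$, for each position $(a,b)$ of $X$.

Between Stages 2 and 3, compute $v$. This needs $O$ only at the positions of $\mathrm dO$. Initialization and the computation of $v$ cost $O(Z_A)$. By Definition 3.1, the first two stages compute the forward pass and all three compute the backward pass.

**Lemma A.1.** *With a cache of $M_0$ words:*

*(a) each stage can be performed at cost $O(Z_A^2)$;*

*(b) in each stage, the updates for any set of pairs within one row, or within one column, can be performed at cost $O(Z_A)$.*

*Proof.* (a) Let $\kappa_i$ be one plus the number of positions in $A_1[i]$ and $\mathrm dO[i]$. Define $\kappa'_j$ likewise from $A_2[j]$ and $A_3[j]$. A position counted by $\kappa_i$ and one counted by $\kappa'_j$ determine at most one relevant entry in each of $X$, $Y$ and $g$. So computing $s_{ij}$, $q_{ij}$ and the update term by term costs $O(\kappa_i\kappa'_j)$. Finally, $\sum_{i,j}\kappa_i\kappa'_j\le(3Z_A)^2$.

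(b) Rows $i$ of $s$ and $q$ are $(A_1[i]X)A_2^\top$ and $(\mathrm dO[i]Y^\top)A_3^\top$. From these, compute the entries of $e^s$, $f$ or $p$ that the stage needs, and zero those outside the given set. Stage 1 adds these entries to $l$. The updates of Stages 2 and 3 are
$$(f[i]A_3)Y\qquad\text{and}\qquad A_1[i]^\top(p[i]A_2).$$
Columns $j$ of $s$ and $q$ are $A_1(XA_2[j]^\top)$ and $\mathrm dO\,(A_3[j]Y)^\top$. The corresponding updates are
$$f[*,j]\,(A_3[j]Y)\qquad\text{and}\qquad(A_1^\top p[*,j])\,A_2[j].$$
Each product is a matrix-vector product with at most $Z_A$ matrix entries, or an outer product evaluated at no more than $Z_A$ positions. Each therefore costs $O(Z_A)$. ∎

Both procedures form their scores in cache. Part (a) proves the upper bound of Theorem 4.3.

### A.2 Splitting the Weights

**Lemma A.2.** *For every integer $r\ge1$, the positions of $X$ can be partitioned to give $X=X_{\rm key}+X_{\rm mid}+X_{\rm qry}$, where $X_{\rm mid}$ has at most $Z_X/r$ positions. Moreover, the matrices*
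$$S=A_1X_{\rm qry}\qquad\text{and}\qquad T=A_2X_{\rm key}^\top$$
*involve at most $N_{\rm qry}$ and $N_{\rm key}$ elementary products, for some $N_{\rm qry},N_{\rm key}\ge Z_A$ with*
$$N_{\rm qry}N_{\rm key}=Z_A^2Z_X^{1-1/r}.$$

*Proof.* Let $\alpha_a$ count the positions in column $a$ of $A_1$. Relabel these columns, together with the rows of $X$, so that $\alpha_1\ge\alpha_2\ge\cdots$. Then $\alpha_a\le Z_A/a$.

For $\ell\in[r]$, let band $\ell$ consist of the rows $a$ of $X$ with $Z_X^{(\ell-1)/r}<a\le Z_X^{\ell/r}$. The bands are disjoint, so some band $\ell$ has at most $Z_X/r$ positions. Let $X_{\rm mid}$ be this band, $X_{\rm key}$ the earlier rows, and $X_{\rm qry}$ the later rows.

Each entry of $X_{\rm qry}$ is multiplied by at most $Z_A/Z_X^{\ell/r}$ entries of $A_1$, so we may take $N_{\rm qry}=Z_AZ_X^{1-\ell/r}$. Each entry of $A_2$ is multiplied by at most one entry from each row of $X_{\rm key}$, so we may take $N_{\rm key}=Z_AZ_X^{(\ell-1)/r}$. ∎

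With this split,
$$s_{ij}=S[i]A_2[j]^\top+A_1[i]T[j]^\top+A_1[i]X_{\rm mid}A_2[j]^\top.\tag{1}$$

### A.3 Algorithm for Large and Intermediate Cache

Assume $Z_X\le(r-\epsilon)M$ and put $B=\lfloor\epsilon M/(5r)\rfloor$. If $B<M_0$, then $M=O(r/\epsilon)$, and Lemma A.1(a) already gives Theorem 4.1. So assume $B\ge M_0$, which implies $B\ge\epsilon M/(10r)$.

The *query record* of $i$ consists of $l_i$, $v_i$, and the stored entries in row $i$ of $A_1,S,\mathrm dO,O$. The *key record* of $j$ consists of the stored entries in row $j$ of $A_2,A_3,T$. A record is *long* if it exceeds $B$ words.

Pack the other query records greedily into groups of at most $B$ words, and do the same for the keys. A *sweep* keeps $X_{\rm mid}$ in cache and visits every pair of a query group and a key group. It loads the two groups, forms their scores one at a time by (1), performs the specified updates, and writes back the query group.

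**Algorithm 1 (Sparse attention).**

1. Split $X$ by Lemma A.2. Compute $S$ and $T$ and store them in memory.
2. Put $H=\lceil Z_X/B\rceil$. Write $Y=\sum_{\mu=1}^HY^{(\mu)}$, with at most $B$ positions per summand. Partition the required entries of $g$ into $H$ pieces of size at most $B$.
3. Run the three stages of Section A.1. In each stage, use Lemma A.1(b) for the rows with a long query record, and then for the remaining pairs in the columns with a long key record. Handle all other pairs as follows.
   - *Stage 1.* Make one sweep.
   - *Stage 2.* For each $\mu$, make a sweep with $Y^{(\mu)}$ in cache, using it in place of $Y$.
   - *Stage 3.* For each $\mu$ and each piece of $g$, make a sweep with both in cache, updating only that piece. Use $Y^{(\mu)}$ in place of $Y$, and include the term $-v_i$ only when $\mu=1$. Write the piece back afterwards.

**Lemma A.3 (Correctness).** *Algorithm 1 is explicit, uses at most $M$ words of cache, and computes both passes.*

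*Proof.* The Stage 2 update and $q_{ij}$ are linear in $Y$. So the sweeps add up to the updates of Section A.1, and every score is formed in cache.

We have $Z_X/r\le M-5B$. Besides $X_{\rm mid}$, a sweep holds two groups, at most one piece each of $Y$ and $g$, and $M_0$ scratch words. These take at most $5B$ words. They include every operand of (1) and of the updates. ∎

**Lemma A.4 (I/O complexity).** *Algorithm 1 has cost $O(r^6\epsilon^{-3}Z_A^2/M^{1/r})$.*

*Proof.* Put $P=N_{\rm qry}N_{\rm key}/B$, and recall that $N_{\rm qry},N_{\rm key}\ge Z_A\ge M\ge B$. Step 1 costs $O(N_{\rm qry}+N_{\rm key})=O(P)$.

The query records have total size at most $6N_{\rm qry}$, and the key records at most $3N_{\rm key}$. Hence there are $O((N_{\rm qry}+N_{\rm key})/B)$ long records. They cost $O(Z_A)$ each, and $O(P)$ in total.

Two consecutive groups hold more than $B$ words. So there are $O(N_{\rm qry}/B)$ query groups and $O(N_{\rm key}/B)$ key groups, and a sweep costs $O(M+P)=O(P)$.

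There are $O(H^2)=O(r^4/\epsilon^2)$ sweeps. Finally,
$$P\le Z_A^2(rM)^{1-1/r}\cdot\frac{10r}{\epsilon M}\le\frac{10r^2}{\epsilon}\cdot\frac{Z_A^2}{M^{1/r}}.\qquad∎$$

Lemmas A.3 and A.4 prove Theorem 4.1.

## B Lower Bound for Sparse Attention

### B.1 Basic Definitions

A real-analytic function on $\mathbb R^N$ that is not identically zero is nonzero on an open dense set. So finitely many such functions are simultaneously nonzero somewhere in every nonempty open set. We call such points *generic*.

**Definition B.1.** A pattern is *full* if $n\ge2$ and no score is the zero polynomial. For $E\subseteq[n]^2$, let $\operatorname{rk}(E)$ be the maximum, over all inputs, of
$$\dim\operatorname{span}\{\nabla s_{ij}:(i,j)\in E\}.$$
Gradients are taken with respect to all input variables. Put
$$F(t)=\max\{|E|:\operatorname{rk}(E)\le t\}.$$

Minors of the Jacobian are polynomials, so generic inputs attain $\operatorname{rk}(E)$ for all $E$ at once.

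**Lemma B.2.** *In a full pattern, $E$ meets at most $\operatorname{rk}(E)$ rows and at most $\operatorname{rk}(E)$ columns. In particular, $F(t)\le t^2$ and $\operatorname{rk}([n]^2)\ge n$.*

*Proof.* The score $s_{ij}$ is a nonzero polynomial that is linear in $A_1[i]$ and involves no other row of $A_1$. Its gradient with respect to $A_1$ is thus generically nonzero and supported on row $i$. So scores from distinct rows have independent gradients. For columns, use $A_2$. ∎

### B.2 From Rank to I/O Complexity

**Lemma B.3.** *Consider a full pattern and an integer $L$ with $1\le L\le\min\{M,\operatorname{rk}([n]^2)\}$. Every explicit general program makes at least*
$$\frac{L^2n^2}{9M\,F(M+2L)}$$
*reads.*

*Proof.* The gradients of $s_{ij}$ and $\log f_{ij}$ with respect to $A_1$ are supported on row $i$. The first is not identically zero, as shown above. Neither is the second: when all rows of $A_2$ except row $j$ vanish, it equals $1-f_{ij}$ times the first, and $f_{ij}<1$.

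Fix a generic $z\in U$ at which all these gradients are nonzero and all ranks are attained. All gradients below are evaluated at $z$.

For each pair, let $\phi_{ij}$ be $s_{ij}$ or $\log f_{ij}$, whichever the program determines. We use the following observation.

> $(*)$ Suppose a space $V$ of dimension at most $m$ contains $\nabla\phi_{ij}$ for all $(i,j)\in E$. Then $E$ meets at most $m$ rows. Also, every subset of $E$ meeting at most $m'$ rows has rank at most $m+m'$.

The first claim holds because the $\nabla\phi_{ij}$ from distinct rows are independent. The second holds because $s_{ij}=\log f_{ij}+\log l_i$, so $\nabla s_{ij}\in V+\mathbb R\nabla\log l_i$.

Let the program make $R$ reads. By the chain rule, the gradient of every cache word lies in the span of the gradients of the words read. So does every $\nabla\phi_{ij}$. Applying $(*)$ with $m=m'=R$ gives $\operatorname{rk}([n]^2)\le2R$, and hence $L\le2R$.

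Now cut the program into $\lceil R/L\rceil\le3R/L$ phases of at most $L$ reads each. Fix a phase. Let $V$ be spanned by the gradients of the $M$ words initially in cache and of the words read in the phase. Then $\dim V\le M+L$, and $V$ contains $\nabla\phi_{ij}$ for every pair determined during the phase.

By $(*)$, these pairs meet at most $M+L$ rows. Split them into at most $\lceil(M+L)/L\rceil\le3M/L$ sets, each meeting at most $L$ rows. By $(*)$ again, each set has rank at most $M+2L$. Every pair is determined in some phase, so
$$n^2\le\frac{3R}{L}\cdot\frac{3M}{L}\cdot F(M+2L).\qquad∎$$

### B.3 Hard Patterns

Call a sparse matrix of variables *$u$-independent* if, for generic values, every set of at most $u$ rows is linearly independent. Adding positions or columns preserves this property.

**Lemma B.4.** *Let $n,u,k$ be positive integers, let $c>1$, and put $D=\lfloor cu\rfloor$. If $c^k\ge3nD$, there is a $u$-independent $n\times D$ matrix with at most $k$ positions per row.*

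*Proof.* Let each row draw $k$ columns independently and uniformly. Note that $D\ge c(u-1)$. The probability that, for some $m\le u$, some $m$ rows lie within $m-1$ columns is at most
$$\sum_{m=1}^u(nD)^m\Big(\frac{u-1}{D}\Big)^{km}\le\sum_{m\ge1}(nDc^{-k})^m\le\frac12.$$
Fix an outcome for which this does not happen. By Hall's theorem, any $m\le u$ rows can be matched to distinct columns. The corresponding $m\times m$ minor is a nonzero polynomial. ∎

**Definition B.5.** For positive integers $u,w$, a *$(u,w)$-block* is a pair $\Gamma,\Gamma'\subseteq[d]$ such that:

- every element of $\Gamma\times\Gamma'$ is a position of $X$;
- $A_1[*,\Gamma]$ is $u$-independent;
- $A_2[*,\Gamma']$ is $w$-independent.

Every row of these two submatrices has a position, so a pattern with a block and $n\ge2$ is full.

For $E\subseteq[n]^2$, let $e_1\ge e_2\ge\cdots$ be the numbers of pairs in its rows, sorted and padded with zeros.

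**Lemma B.6.** *If the pattern has a $(u,w)$-block, then $\operatorname{rk}(E)\ge\sum_{i=1}^u\min\{e_i,w\}$.*

*Proof.* Take generic inputs, and put $x_i=A_1[i,\Gamma]$ and $y_j=A_2[j,\Gamma']$. The gradient of $s_{ij}$ with respect to the block of $X$ is $x_i\otimes y_j$.

From the $i$-th largest row of $E$, for each $i\le u$, select $\min\{e_i,w\}$ pairs. Suppose $\sum_ix_i\otimes(\sum_j\lambda_{ij}y_j)=0$, where the sums run over the selected pairs. At most $u$ vectors $x_i$ occur, so each inner sum vanishes. Each inner sum involves at most $w$ vectors $y_j$, so all $\lambda_{ij}$ vanish. ∎

**Construction B.7.** Take $n\ge2$, $c>1$, $k$, and positive integer pairs $(u_\ell,w_\ell)$ for $\ell\in[h]$. Assume $c^k\ge3nc\max_\ell\{u_\ell,w_\ell\}$.

Choose disjoint index sets $\Gamma_\ell,\Gamma'_\ell$ of sizes $\lfloor cu_\ell\rfloor,\lfloor cw_\ell\rfloor$, and let $[d]$ be their union. Give $X$ the positions $\bigcup_\ell\Gamma_\ell\times\Gamma'_\ell$. Fill $A_1[*,\Gamma_\ell]$ and $A_2[*,\Gamma'_\ell]$ using Lemma B.4. Give $A_3,\mathrm dO,Y$ the positions of $A_2,A_1,X^\top$, respectively.

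The resulting pattern has a $(u_\ell,w_\ell)$-block for every $\ell$. Each token matrix has at most $nhk$ positions, and each weight matrix has at most $c^2\sum_\ell u_\ell w_\ell$.

### B.4 Proofs of the Lower Bounds

*Proof of Theorem 4.2.* For the first claim, take $d=1$ and $n=Z_A$, with all positions present. Lemmas B.2 and B.3 with $L=M$ give the bound $Z_A^2/(81M)$.

For the second claim, put
$$\delta=\frac{\epsilon}{10r},\qquad c=1+\delta,\qquad k=\left\lceil\frac{\ln(12Z_A^2)}{\ln c}\right\rceil.$$
Then $20r\le1/\delta\le k=O(r\epsilon^{-1}\log Z_A)$. If $M<k^2$, the first claim already implies the second. So assume $M\ge k^2$, and put
$$n=\left\lfloor\frac{Z_A}{rk}\right\rfloor,\qquad L=\left\lfloor\frac{M}{rk}\right\rfloor,\qquad t=M+2L.$$
Then $n\ge L\ge20$, $t\le(1+2\delta)M$, and $\sqrt t\le\delta t$.

**The pattern.** For $1\le\ell\le r/2$, set $u_\ell=\lfloor t^{\ell/r}\rfloor$ and $w_\ell=\lfloor t/u_\ell\rfloor+1$. For $r/2<\ell<r$, set $(u_\ell,w_\ell)=(w_{r-\ell},u_{r-\ell})$. In both cases,
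$$t<u_\ell w_\ell\le t+\sqrt t,\qquad u_\ell\le3t^{\ell/r},\qquad w_\ell\le3t^{1-\ell/r}.$$
Apply Construction B.7 with $h=r-1$. Its hypothesis holds because $3ct\le4M\le4Z_A$ and $c^k\ge12Z_A^2$. Each token matrix has at most $nrk\le Z_A$ positions. Each weight matrix has at most
$$(r-1)(1+\delta)^3(1+2\delta)M\le(r-1)(1+10\delta)M\le(r-1+\epsilon)M\le Z_X$$
positions. So this is a $(Z_A,Z_X)$-pattern.

**Sets of low rank are small.** Let $\operatorname{rk}(E)\le t$. By Lemma B.2, $e_1\le t$, and $e_i=0$ for $i>t$. For $1\le\ell<r$ we have $e_{u_\ell}<w_\ell$, since otherwise Lemma B.6 gives $\operatorname{rk}(E)\ge u_\ell w_\ell>t$.

Set $u_0=1$ and $w_0=u_r=t$. Given $i\le t$, let $\ell$ be the largest index in $\{0,\dots,r-1\}$ with $u_\ell\le i$. Then $e_i\le w_\ell$ and $i\le u_{\ell+1}$. Hence
$$|E|\le\sum_{\ell=0}^{r-1}u_{\ell+1}w_\ell\le9r\,t^{1+1/r}.$$

**I/O complexity.** We have shown $F(t)\le9rt^{1+1/r}$. Since $L\le n\le\operatorname{rk}([n]^2)$, Lemma B.3 gives
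$$Q(Z_A,Z_X,M)\ge\frac{L^2n^2}{81rM\,t^{1+1/r}}=\Omega\left(\frac{Z_A^2}{r^5k^4M^{1/r}}\right).$$
Substituting the bound on $k$ completes the proof. ∎

For a small cache there is room for much larger blocks, and a constant number of positions per token suffices.

*Proof of the lower bound in Theorem 4.3.* Constants may depend on $\gamma$, and we may assume $Z_A$ is large. Put $c=\lfloor Z_A^{\gamma/4}\rfloor$ and $t=3M$. Let $h$ and $k$ be the least integers with $c^h>t$ and $c^k\ge9Z_A^2$. Both are $O(1)$. Put $n=\lfloor Z_A/(hk)\rfloor$. For large $Z_A$, we have $c\ge3h$ and $n\ge Z_A^{1-\gamma}\ge M$.

**The pattern.** Apply Construction B.7 with $u_\ell=c^\ell$ and $w_\ell=\lfloor t/c^{\ell-1}\rfloor\ge1$ for $\ell\in[h]$. Its hypothesis holds because $c\max_\ell\{u_\ell,w_\ell\}\le c^2t\le3Z_A$. Each token matrix has at most $Z_A$ positions. Each weight matrix has at most $hc^3t\le c^4M\le Z_X$.

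**Sets of low rank are small.** Let $\operatorname{rk}(E)\le t$, and set $u_0=1$. We show by induction that $e_{u_\ell}\le t/u_\ell$. The case $\ell=0$ is Lemma B.2.

If the claim holds for $\ell-1$, then $e_i\le w_\ell$ for all $i\ge u_{\ell-1}$. Lemma B.6 for block $\ell$ then gives both
$$u_\ell\,e_{u_\ell}\le t\qquad\text{and}\qquad\sum_{i=u_{\ell-1}}^{u_\ell}e_i\le t.$$
The first inequality completes the induction. Since $E$ meets at most $t<u_h$ rows, summing the second over $\ell$ gives $|E|\le ht$.

**I/O complexity.** Lemma B.3 with $L=M$ gives at least $n^2/(27h)=\Omega(Z_A^2)$ reads. ∎

## C Sparse Tokens with Dense Weights

We prove Theorem 4.4. Constants may depend on $\epsilon$. The hypotheses imply $d\le n$. By the choice of $C_\epsilon$, we may assume that $d$ and $M/d$ exceed any required constant.

### C.1 Upper Bounds

If $M\ge(1+\epsilon)d^2$, then $d^2\le(1-\epsilon/2)M$. Theorem 4.1 with $r=1$, $Z_A=nk$ and $Z_X=d^2$ gives cost $O(n^2k^2/M)$.

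Now let $M\le(1-\epsilon)d^2$. First compute the dense matrices $S=A_1X$ and $W=\mathrm dO\,Y^\top$. Then $s_{ij}=S[i]A_2[j]^\top$ and $q_{ij}=W[i]A_3[j]^\top$.

Make three sweeps, which accumulate $l$, $fA_3$ and $pA_2$ in turn. A sweep holds $\Theta(M/k)$ rows of $A_2$ and $A_3$ at a time in half of the cache. For each such group, it visits every $i$ and loads $O(d)$ words: row $i$ of the accumulator, and whichever of $S[i],W[i],l_i,v_i$ it needs. It then updates that row and writes it back. A sweep costs $O((nk/M)\cdot nd)$.

After the second sweep, compute the required entries of $O=(fA_3)Y$, and then $v$. After the third, compute $g=A_1^\top(pA_2)$.

The four products outside the sweeps are each computed in $O(d^2/M)$ rounds:

- For $S$ and $W$, hold $\Theta(M/d)$ columns of $X$ or $Y^\top$ and scan the sparse factor.
- For $O$, hold $\Theta(M/d)$ rows of $Y$. Scan the matching columns of $fA_3$ and the required entries of $O$.
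- For $g$, hold $\Theta(M/d)$ of its columns. Scan $A_1$ and the matching columns of $pA_2$.

Each product costs $O(nkd^2/M+nd+d^2)$. This is $O(n^2kd/M)$, because $d\le n$ and $M\le nk$.

### C.2 Lower Bounds

Put $c=1+\epsilon/8$ and $u=\lfloor d/c\rfloor\ge(1-\epsilon/4)d$. For large $C_\epsilon$, we have $c^k\ge3n^2\ge3nd$. Lemma B.4 then gives $u$-independent $n\times d$ matrices $A_1,A_2$. Add positions until every row has exactly $k$. Give $A_3$ and $\mathrm dO$ the positions of $A_2$ and $A_1$. Since $X$ is dense, the pattern has a $(u,u)$-block.

**Lemma C.1.** *For this pattern, $\operatorname{rk}([n]^2)\ge nk$ and $F(t)\le2t+t^2/k^2$. If $t<u^2$, then also $F(t)\le3t+2t^2/(ku)$.*

*Proof.* Let $\Lambda_i$ be the set of columns of the positions in $A_1[i]$. The gradient of $s_{ij}$ with respect to this row is $X[\Lambda_i,*]A_2[j]^\top$.

Any $m\le k$ rows of $A_2$ can be matched greedily to distinct columns, so they are generically independent. A generic $k\times d$ matrix $X[\Lambda_i,*]$ is injective on their span. Different rows of $A_1$ use disjoint variables, so
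$$\operatorname{rk}(E)\ge\sum_i\min\{e_i,k\}.$$
The same holds for columns. In particular, $\operatorname{rk}([n]^2)\ge nk$.

Let $\operatorname{rk}(E)\le t$. Delete every pair whose row or column has fewer than $k$ pairs in $E$. By the displayed bound, this removes at most $2t$ pairs. The remainder $E'$ lies in at most $t/k$ rows and at most $t/k$ columns. This proves the first bound on $F$.

Now suppose $t<u^2$, and let $e'_1\ge e'_2\ge\cdots$ be the row sizes of $E'$. Lemma B.6 gives $\sum_{i\le u}\min\{e'_i,u\}\le t$. We count the pairs of $E'$ in three parts.

- Among the first $u$ rows, at most $t/u$ have size at least $u$. They hold at most $(t/u)(t/k)$ pairs.
- The other rows among the first $u$ hold at most $t$ pairs.
- Since $\min\{e'_u,u\}\le t/u<u$, every later row has size at most $t/u$. These rows hold at most $(t/k)(t/u)$ pairs.

Adding the deleted pairs gives the second bound. ∎

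If $M\ge(1+\epsilon)d^2$, take $L=M\le nk$. Since $M\ge k^2$, Lemma C.1 gives $F(3M)\le15M^2/k^2$. Lemma B.3 then gives $\Omega(n^2k^2/M)$ reads.

If $M\le(1-\epsilon)d^2$, take $L=\lfloor\epsilon M/4\rfloor$. Then
$$t=M+2L\le(1-\epsilon/2)d^2<u^2.$$
Since $M\ge kd$, Lemma C.1 gives $F(t)=O(M^2/(kd))$. Lemma B.3 then gives $\Omega(n^2kd/M)$ reads. This completes the proof of Theorem 4.4. ∎
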